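\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LTL}{\mathsf{LTL}}
\newcommand{\AS}{\mathsf{AS}}
\newcommand{\NZ}{\mathsf{NZ}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Ar}{\mathcal{M}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\core}{\mathit{core}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\trial}{\mathit{trial}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\cork}{corank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Unif}{Unif}

\title{Verifying the Core under Almost-Sure LTL Goals Is Undecidable\\ When Players Recall Their Own Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

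\begin{document}
\maketitle

\begin{abstract}
Rational verification asks which temporal properties a multi-agent system has when its agents play an equilibrium. For concurrent stochastic games with almost-sure $\LTL$ goals, Gutierrez, Hammond, Lin, Najib and Wooldridge gave \textsf{2EXPTIME} algorithms for verifying the core. Their strategies read only the sequence of states, and their algorithms treat a coalition as a single player. We show that these results cannot be extended to players who randomise independently and also remember their own, otherwise unobserved, actions. For such players \textsc{E-Core}, \textsc{A-Core} and \textsc{Core Membership} are undecidable, although every state is public. This holds with nine players, deterministic transitions and one non-trivial goal of the form $\mathbf{FG}p\wedge\mathbf{GF}q$, whether goals must hold almost surely or with non-zero probability. Already with three players, whether a coalition can win almost surely depends on the values of the transition probabilities, and not only on their supports.
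\end{abstract}

\section{Introduction}

\emph{Rational verification} checks a temporal specification against those behaviours of a multi-agent system that are stable when every agent pursues its own goal. If agents can make binding agreements, the natural notion of stability is the \emph{core}: no group of unsatisfied agents should be able to secure all of their goals, whatever the others do \cite{GKW19}.

Gutierrez et al.\ \cite{GHLNW21} brought this question to \emph{concurrent stochastic games} (CSGs) in which each player wants an $\LTL$ formula to hold with probability one. Their central cooperative problem is \textsc{E-Core}: \emph{given a game and a formula $\varphi$, does some strategy profile in the core satisfy $\varphi$ almost surely?} They give \textsf{2EXPTIME} algorithms for it and for its companions \textsc{A-Core} and \textsc{Core Membership}. When the formulae and the number of players are fixed, these algorithms run in polynomial time.

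Two modelling choices lie behind those results. A strategy is a transducer whose memory is updated deterministically from the states, so a player forgets the outcome of its own coin tosses. The algorithms, on the other hand, merge a coalition into one player, which gives its members an unlimited supply of shared secret coins. Between these lies the usual assumption of game theory, that players toss their own coins and remember what they did. We call these \emph{strategies with recall}. They allow a coalition to manufacture shared secrets. For example, if two players choose random bits and the next state shows only the sum, then each of them knows both bits, and nobody else knows either.

We show that recall makes cooperative rational verification undecidable. The only non-trivial goal we use is
\[
\gamma=\mathbf{FG}\,\neg\bad\ \wedge\ \mathbf{GF}\,\trial .
\]
Our main result (Theorem~\ref{thm:gap}) gives a computable family of deterministic nine-player arenas with the following property. In each arena, either eight of the players can enforce $\gamma$ with probability one, or the ninth can answer each of their joint strategies so that $\gamma$ has probability zero. No algorithm can tell which is the case. The three problems above are therefore undecidable, for almost-sure and for non-zero goals (Theorems~\ref{thm:ecore} and~\ref{thm:mem}).

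The proof has two parts. First, we make a coalition spend secret bits at a fixed rate and earn them by succeeding in a repeated trial. The qualitative goal $\gamma$ then tests whether the trials can succeed with frequency arbitrarily close to $1/2$. This alone gives a three-player game in which almost-sure winning depends on the bias of a coin (Theorem~\ref{thm:three}). Second, we design a trial in which that frequency requires a good broadcast code. The polynomial Freiman--Ruzsa theorem \cite{GGMT25} turns any such code into a linear one, and the existence of linear ones encodes the word problem of a group.

Qualitative problems are known to be undecidable when the state is hidden \cite{PR90,BBG08}, and so are equilibrium problems with quantitative preferences \cite{UW11}. As far as we know, ours is the first undecidability result for almost-sure winning by a coalition in a finite arena whose state is public.

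\paragraph{Structure of the paper}
Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:freq} and~\ref{sec:code} contain the two parts of the construction and are independent of each other. Section~\ref{sec:core} combines them, and Section~\ref{sec:disc} discusses related work and what remains open.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Arenas}
An \emph{arena} has finite sets of players, states and actions, an initial state, and a labelling of states by propositions. In every step the players simultaneously choose available actions. The current state and the action profile determine a rational probability distribution for the next state. The arena is \emph{deterministic} if all these distributions are point masses. We use $\LTL$ with its standard semantics on sequences of states. In particular, $\gamma$ says that $\bad$ holds finitely often and $\trial$ infinitely often.

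\paragraph{Strategies}
The \emph{history} is the sequence of states so far. The \emph{record} of a player is the sequence of its own actions so far. A \emph{state-based} strategy, as in \cite{GHLNW21}, maps each history to a rational distribution on the available actions. A strategy \emph{with recall} may depend on both the history and the player's record. Different players randomise independently.

All strategies have recall unless we say otherwise. We sometimes describe a strategy using private coins that are tossed in advance. As in Kuhn's theorem, it is implemented by playing each action with its conditional probability given the history and the record.

\paragraph{Games and the core}
A CSG $\Gm$ is an arena with an $\LTL$ goal $\gamma_i$ for each player $i$. For a strategy profile $\vec\sigma$ we write $\vec\sigma\models\AS(\varphi)$ if $\varphi$ has probability one, and $\vec\sigma\models\NZ(\varphi)$ if it has positive probability. Player $i$ is a \emph{winner} if $\vec\sigma\models\AS(\gamma_i)$ and a \emph{loser} otherwise. A \emph{beneficial deviation} from $\vec\sigma$ is a tuple of strategies for a non-empty set of losers that makes all of them winners against all strategies of the remaining players. The profiles without a beneficial deviation form $\core(\Gm)$.

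\paragraph{Probability}
We use the Azuma--Hoeffding inequality and two theorems of L\'evy \cite{Wil91}. The \emph{conditional Borel--Cantelli lemma} says that, almost surely, infinitely many events of an adapted sequence occur if and only if their conditional probabilities given the past have infinite sum. The \emph{zero-one law} says that the conditional probability of a measurable set of plays, given the history, tends almost surely to its indicator.

\paragraph{Entropy}
Logarithms are binary. We write $H$ for entropy, $I$ for mutual information and $h$ for the binary entropy function. For $0<x\le 1/2$ we have $2x\le h(x)\le x\log(3/x)$. Fano's inequality gives $H(X\mid Y)\le h(\iota)+\iota\log K$ when $X$ takes at most $K$ values and differs from some function of $Y$ with probability $\iota$. The following facts are consequences of the chain rule.
\begin{itemize}
\item[(E1)] $I(X;Y\mid Z,V)\le I(X;Y\mid Z)+I(V;X,Y\mid Z)$.
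\item[(E2)] If $V$ is a function of $(X,Z)$, then $I(X;Y\mid Z,V)=I(X;Y\mid Z)-I(V;Y\mid Z)$.
\item[(E3)] If $V$ is drawn from $(X,Z)$ with fresh randomness, then $I(X,V;Y\mid Z)=I(X;Y\mid Z)$.
\end{itemize}

\section{Measuring Frequencies with a Qualitative Goal}\label{sec:freq}

A \emph{trial} $\Theta$ is one simultaneous move by an \emph{adversary} and a possibly empty set of \emph{workers}. The actions determine, possibly at random, an announcement from a finite set. The announcement includes a bit $e$, and the trial \emph{succeeds} if $e=1$. We place the trial in an arena with two more players, the \emph{accountants}. Workers and accountants together form the \emph{team}.

\begin{definition}\label{def:arena}
The arena $\Ar(\Theta)$ has five kinds of step, and begins with a refill. Players who are not mentioned in a step are idle in it.
\begin{description}
\item[Refill.] Each accountant chooses a vector in $\FF^4$, and the sum is announced. The first accountant also announces whether the next step is a refill or a toll.
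\item[Toll.] The accountants announce bits $b,b'$, and simultaneously the adversary announces a guess $g$. If $b=b'=g$, the toll is repeated. Otherwise a trial follows. We speak of a \emph{pass} if $b=b'\ne g$ and of a \emph{mismatch} if $b\ne b'$.
\item[Trial.] $\Theta$ is played, with outcome $e$. A loan step follows.
\item[Loan.] The first accountant announces a \emph{request} bit $r$, and simultaneously the adversary announces an \emph{audit} bit $a$. If $a=1$, a refill follows. If $a=0$, a key step follows when $e=1$ or $r=1$, and a toll follows otherwise.
\item[Key.] Each accountant chooses a vector in $\FF^4$, and the sum is announced. A toll follows.
\end{description}
A state consists of the kind of the next step, the announcements of the last step, and the latest value of $e$. It is labelled $\trial$ if the next step is a trial. It is labelled $\bad$ if the last step was a mismatch or a loan step with $r=a=1$.
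\end{definition}

A \emph{cycle} is a maximal run of tolls together with the trial, the loan step and the key step (if any) that follow. We say that the team \emph{wins} if it has strategies under which $\gamma$ has probability one against every strategy of the adversary. The team is \emph{defeated} if, for all its strategies, the adversary has a reply under which $\gamma$ has probability zero.

Informally, a pass costs two secret bits on average and a key step yields four, so the team breaks even when half of the trials succeed. Rare requests can cover a deficit, provided that the team can make the deficit arbitrarily small. Frequent requests are caught by audits.

\begin{example}\label{ex:coin}
For rational $\theta\in(0,1)$, let $\Theta_\theta$ be the trial without workers in which $e=1$ with probability $\theta$. Then $\Ar(\Theta_\theta)$ has three players.

If the accountants are merged into one player, as in \cite{GHLNW21}, they win for every $\theta$. They leave each refill at once, play a common fair bit at each toll, and never make a request.

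With independent state-based strategies they are defeated for every $\theta$. Let $p_{ij}$ be the probability that $(b,b')=(i,j)$ given the history, so that $p_{01}p_{10}=p_{00}p_{11}$. If the adversary guesses the likelier common bit, a pass has probability $\min(p_{00},p_{11})\le p_{01}+p_{10}$. By conditional Borel--Cantelli, infinitely many passes almost surely bring infinitely many mismatches.
\end{example}

With recall the answer will depend on $\theta$. We first observe that the accountants share no secrets with the other players.

\begin{lemma}\label{lem:indep}
Under any profile in $\Ar(\Theta)$, and given the history, the records and next actions of the accountants are independent of the records and next actions of the other players.
\end{lemma}

\begin{proof}
Fix the history. Its joint probability with given records and next actions is a product of one factor per player, involving only that player's actions, and one transition probability per step. By Definition~\ref{def:arena}, each transition probability is a function of the accountants' actions times a function of the other players' actions. The whole product therefore splits in the same way.
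\end{proof}

\subsection{When the team wins}

An \emph{$\varepsilon$-plan} is a way for the workers to play a sequence of trials, starting with fresh coins, together with a constant $c\geq 0$ and a fixed set of \emph{good} indices. We require that at least $(1-\varepsilon)t-c$ of the first $t$ indices are good, for every $t$. We also require that, whatever the other players do, each good trial succeeds with probability at least $1/2$ given the history.

\begin{proposition}\label{prop:win}
If there is an $\varepsilon$-plan for every $\varepsilon>0$, then the team wins in $\Ar(\Theta)$.
\end{proposition}

\begin{proof}
The accountants keep a common queue of bits. In refill and key steps both choose uniformly and append the first accountant's four bits to the queue; the second accountant recovers these from the sum. At a toll they both play the first bit of the queue and remove it. If the queue is empty, they play different bits. The announced sums are independent of the queued bits, and the value of a queued bit influences nothing until it is played. So each bit played from the queue gives a pass with probability $1/2$, given the history.

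Audits divide the play into \emph{epochs}, numbered from $1$. In epoch $i$ put $\varepsilon=2^{-i}$. The workers start an $(\varepsilon/4)$-plan, with constant $c$. The first accountant makes a request with probability $\varepsilon$, independently at each loan step. The epoch opens with just enough refills to add $3t_0+4c$ or more bits to the queue, where $t_0$ is chosen below.

Every run of refills or tolls is finite, so there are infinitely many trials. It suffices to show that epoch $i$ causes at most $2\varepsilon$ bad states in expectation, since the total then has finite expectation. The epoch contains at most one audit, and the simultaneous request is drawn independently. Hence loan steps contribute at most $\varepsilon$.

We turn to mismatches. In a cycle with a good trial, the event that $e=1$ or $r=1$ has conditional probability at least $(1+\varepsilon)/2$, and
\[
4\cdot\tfrac{1+\varepsilon}{2}\bigl((1-\tfrac{\varepsilon}{4})t-c\bigr)\ \ge\ (2+\varepsilon)t-4c .
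\]
Put $n_t=\lfloor(2+\varepsilon/2)t\rfloor$, and let $\mathcal E_t$ be the event that one of the following happens.
\begin{itemize}
\item The epoch has more than $t$ cycles, and the first $t$ add fewer than $n_t-4c$ bits to the queue.
\item At least $n_t$ queued bits are played in the epoch, and the first $n_t$ give at most $t$ passes.
\end{itemize}
By Azuma--Hoeffding, $\Pr(\mathcal E_t)\le\delta_t$ for an exponentially decaying sequence $(\delta_t)$ that depends only on $\varepsilon$. A mismatch in cycle $t+1$ of the epoch means that all bits obtained so far have been played, with at most $t$ passes in the epoch. It therefore implies $\mathcal E_t$ if $t\ge t_0$, and $\mathcal E_{t_0}$ if $t<t_0$. The expected number of mismatches is at most $t_0\delta_{t_0}+\sum_{t\ge t_0}\delta_t$, and we choose $t_0$ to make this at most $\varepsilon$.
\end{proof}

\subsection{When the team is defeated}

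Let $0<\eta\le1/2$. The adversary is \emph{$\eta$-vigilant} in a profile if it acts as follows at every history $P$ of positive probability. At a toll it guesses the least $g$ that maximises $\Pr(b=b'=g\mid P)$. At a loan step it audits exactly when $\Pr(r=1\mid P)\ge\eta^2$. These probabilities depend only on the team's strategies and the adversary's earlier behaviour. So a vigilant reply can be defined by induction on time, together with any rule for playing the trials.

\begin{proposition}\label{prop:lose}
Suppose that the adversary is $\eta$-vigilant and $\gamma$ has positive probability. Then there is a history $P_0$ of positive probability such that, for all large $n$, the expected number of successes among the next $n$ trials, given $P_0$, exceeds $(1/2-3\eta^2)n$. Trials that never take place count as failures.
\end{proposition}

\begin{proof}
Choose $\kappa\in(0,1]$ with $\kappa(1+\log(3/\kappa))\le\eta^2$. Consider a toll, and condition on the history. Let $x$ and $y$ be the probabilities of a pass and of a mismatch. We claim that
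\begin{equation}\label{eq:toll}
I(b;b')\ \ge\ 2(1-\eta^2)(x-y/\kappa).
\end{equation}
This is trivial if $y\ge\kappa x$, so let $y<\kappa x$. By vigilance both values of $b$ have probability at least $x$, so $x\le 1/2$ and $H(b)\ge h(x)$. Also
\[
H(b\mid b')\le h(y)\le h(\kappa x)\le\kappa x\log\tfrac1x+\kappa x\log\tfrac3\kappa\le\eta^2h(x).
\]
Thus $I(b;b')\ge(1-\eta^2)h(x)\ge2(1-\eta^2)x$, which proves the claim.

Let $\Phi(P)$ be the mutual information between the two accountants' records, conditioned on the history being $P$. By (E3) it is unchanged when their next actions are appended. Its expectation changes as follows when the announcements are made. Note that guesses and audits are functions of the history.
\begin{itemize}
\item At a toll it falls by at least $I(b;b')$, by (E2) applied to $b$ and then to $b'$.
\item At a trial it is unchanged, by Lemma~\ref{lem:indep}.
\item At a loan step it does not rise, by (E2).
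\item At a key step it rises by at most $4$, by (E1).
\end{itemize}

By conditional Borel--Cantelli, infinitely many audits almost surely cause infinitely many bad states. So for some $m$ the following event $\mathcal E$ has positive probability: there are infinitely many trials, and there is no audit or bad state after step $m$. By the zero-one law there is a history $P_0$ of more than $m$ steps, ending at the start of a cycle, with $\Pr(\mathcal E\mid P_0)\ge1-\kappa\eta^2$.

Condition on $P_0$, and follow the play until $n$ cycles are over or an audit occurs. No refill takes place in this period. Let $\nu_{\rm pass}$, $\nu_{\rm mis}$ and $\nu_{\rm key}$ be the expected numbers of passes, mismatches and key steps in it. Each of the three counts is at most $n$. Sum the changes of $\Phi$ over finitely many steps, use \eqref{eq:toll} and $\Phi\ge0$, and let the number of steps tend to infinity. This gives
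\[
2(1-\eta^2)(\nu_{\rm pass}-\nu_{\rm mis}/\kappa)\ \le\ \Phi(P_0)+4\nu_{\rm key}.
\]
On $\mathcal E$ there are $n$ passes and no mismatches. Hence $\nu_{\rm pass}\ge(1-\eta^2)n$ and $\nu_{\rm mis}\le\kappa\eta^2n$, and the left side is at least $(2-6\eta^2)n$. Every key step needs a success or an unaudited request. By vigilance the expected number of unaudited requests is at most $\eta^2n$. So the expected number of successes is at least $(\frac12-\frac52\eta^2)n-\Phi(P_0)/4$.
\end{proof}

We can now complete Example~\ref{ex:coin}.

\begin{theorem}\label{thm:three}
For strategies with recall in the three-player arena $\Ar(\Theta_\theta)$, the team wins if $\theta\ge1/2$ and is defeated if $\theta<1/2$.
\end{theorem}

\begin{proof}
If $\theta\ge1/2$, apply Proposition~\ref{prop:win} with every index good. If $\theta<1/2$, apply Proposition~\ref{prop:lose} with $3\eta^2\le1/2-\theta$. The expected number of successes in $n$ trials is at most $\theta n$, so $\gamma$ has probability zero.
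\end{proof}

Thus no procedure that inspects only the supports of the transitions can decide the power of a two-player coalition with recall.

\section{An Undecidable Coding Problem}\label{sec:code}

All vector spaces are over $\FF$. We rely on two results from the literature.

The first is Kharlampovich's theorem \cite{Kha81}: there is a finitely presented solvable group $\Gamma$ whose word problem is undecidable. We fix such a group. Being solvable, it is amenable. That is, for every finite $E\subseteq\Gamma$ and $\varepsilon>0$ there is a finite non-empty $Q\subseteq\Gamma$ such that $Ex\subseteq Q$ for all but at most $\varepsilon|Q|$ elements $x\in Q$.

The second concerns random variables in a finite vector space over $\FF$. Put
\[
\dist[Z;Z']=H(\tilde Z+\tilde Z')-\tfrac12H(Z)-\tfrac12H(Z'),
\]
where $\tilde Z,\tilde Z'$ are independent copies of $Z,Z'$. We use the following statements of Gowers, Green, Manners and Tao \cite[Theorem~1.8 and Lemma~A.2]{GGMT25}. They are the entropic polynomial Freiman--Ruzsa theorem and Tao's entropic Balog--Szemer\'edi--Gowers lemma.
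\begin{itemize}
\item[(PFR)] For all $Z,Z'$ there is a subspace $L$ with $\dist[Z;\Unif(L)]\le11\dist[Z;Z']$.
\item[(BSG)] For jointly distributed $Z,Z'$, the average of $\dist[(Z\mid Z+Z'=\xi);(Z'\mid Z+Z'=\xi)]$ over the value $\xi$ of $Z+Z'$ is at most $3I(Z;Z')+2H(Z+Z')-H(Z)-H(Z')$.
\end{itemize}

\subsection{From words to ranks}

The next lemma follows the use of Kharlampovich's group and the rank metric by K\"uhne and Yashfe \cite{KY22}.

\begin{lemma}\label{lem:rank}
From a word $u$ in the generators of $\Gamma$ and their inverses one can compute $s,k\ge1$ and $2s\times2s$ matrices $C_0,\dots,C_k$ with the following property. Put
\[
\Lambda(M_0,\dots,M_k)=\sum_{g=0}^kC_g\otimes M_g,\qquad \mu=\inf\frac{\rk\Lambda(M_0,\dots,M_k)}{n},
\]
where the infimum is over all $n\geq1$ and all $n\times n$ matrices $M_0,\dots,M_k$ with $M_0$ invertible. Then $\mu=s$ if $u\ne1$ in $\Gamma$, and $\mu>s$ if $u=1$.
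\end{lemma}

\begin{proof}
Take non-commuting unknowns for the generators and their inverses, and six more unknowns $y_l,y_l'$ for $l=1,2,3$. Impose the equations saying that inverses are two-sided inverses, that every relator equals $1$, and that
\begin{equation}\label{eq:word}
\textstyle\sum_{l=1}^3y_l\,(u+1)\,y_l'=1 .
\end{equation}
Introduce new unknowns for partial products. This brings the system into the form $\ell_i\ell_i'=\ell_i''$ for $i=1,\dots,s$, where $\ell_i,\ell_i',\ell_i''$ are affine forms in $k$ unknowns. Consider the block-diagonal matrix with blocks $\left(\begin{smallmatrix}1&\ell_i'\\ \ell_i&\ell_i''\end{smallmatrix}\right)$. Let $C_0$ be its constant part and $C_g$ the coefficient of the $g$th unknown.

Multiplying every $M_g$ by $M_0^{-1}$ preserves the rank of $\Lambda$, so we may take $M_0$ to be the identity. Block elimination then gives
\[
\rk\Lambda=sn+\textstyle\sum_i\rk(\ell_i\ell_i'+\ell_i''),
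\]
with the forms evaluated at $M_1,\dots,M_k$. In particular $\mu\ge s$.

Suppose $u=1$ in $\Gamma$. In the $\FF$-algebra presented by the equations we have $u+1=0$, and hence $1=0$ by \eqref{eq:word}. So in the free algebra, $1$ is a sum of some number $K$ of two-sided multiples of the polynomials $\ell_i\ell_i'+\ell_i''$. Substituting matrices and taking ranks gives $\mu\ge s+1/K$.

Suppose $u\ne1$. Let $E$ consist of the elements represented by suffixes of $u$ and of the relators. Let $\varepsilon\le1/3$, take $Q$ as above, and put $n=|Q|$. For each generator, extend left multiplication, where it stays inside $Q$, to a permutation of $Q$. Assign these permutation matrices and their inverses to the corresponding unknowns.

Every $x\in Q$ with $Ex\subseteq Q$ is fixed by the relators and moved by $u$. So each relator equation holds up to rank $\varepsilon n$. The permutation $u$ has at most $(1+\varepsilon)n/2$ cycles, so $\rk(u+1)\ge\lceil n/3\rceil$. The identity is a sum of three matrices of rank at most $\lceil n/3\rceil$, and therefore \eqref{eq:word} can be solved exactly. Give the partial products their exact values. Then $\rk\Lambda\le(1+\varepsilon)sn$, and so $\mu=s$.
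\end{proof}

\subsection{Linear codes}

Fix the data of Lemma~\ref{lem:rank}. Put $D=2s(k+1)$, $d=2sD$ and $U=\FF^d$, with coordinates $x[0],\dots,x[d-1]$. In the rest of this section, constants hidden in $O(\cdot)$ depend only on $d$.

Let $T$ be the shift on $U$, given by $(Tx)[0]=0$ and $(Tx)[i]=x[i-1]$. We define six linear maps on pairs $x=(x_1,x_2)\in U^2$. The first four are
\[
\pi_1x=x_1,\qquad\pi_2x=x_2,\qquad\pi_3x=x_1+x_2,\qquad\pi_4x=x_1+Tx_2 .
\]
For the other two, let $l$ range over $0,\dots,2s-1$. The map $A$ lists all coordinates of $x$ except the $x_1[l(k+1)]$ and the $x_2[lD]$. The map $B$ is
\[
Bx=\Bigl(\ \sum_{g=0}^kC_g\bigl(x_1[l(k+1)+g]\bigr)_l\ ,\ \ \bigl(x_2[lD+j]\bigr)_{l,\ k<j<D}\ \Bigr).
\]

All these maps act letter by letter on sequences. For $x\in U^n$, each $x[i]$ is a vector in $\FF^n$. For a linear map $M:U^n\to U^n$ put $\hat M(x_1,x_2)=(Mx_1,Mx_2)$, and let $\rho(M)$ be the rank of $B\hat M$ restricted to $\ker A$. Thus someone who knows $Ax$ can be told $B\hat Mx$ with $\rho(M)$ further bits.

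We call $M$ \emph{Toeplitz} if $(Mx)[i]=\sum_{j\le i}M_j\,x[i-j]$ for some $n\times n$ matrices $M_0,\dots,M_{d-1}$. Such a map commutes with $T$, and it is invertible when $M_0$ is.

\begin{lemma}\label{lem:linear}
\emph{(a)} If $M$ is Toeplitz and $M_j=0$ for $j>k$, then $\rho(M)=\rk\Lambda(M_0,\dots,M_k)$.

\emph{(b)} Every linear $M:U^n\to U^n$ satisfies $\rho(M)\ge\mu n-O\bigl(\rk(MT+TM)+\cork M\bigr)$.
\end{lemma}

\begin{proof}
First let $M$ be Toeplitz. The two components of $B\hat M$ depend on $x_1$ and $x_2$ separately, so $\rho(M)$ is the sum of their ranks on $\ker A$. Let $J=\bigcap_{k<j<D}\ker M_j$, and let $c$ be its codimension in $\FF^n$.

For $x\in\ker A$, write $v_l=x_1[l(k+1)]$. For $0\le g\le k$,
\[
(Mx_1)[l(k+1)+g]=M_gv_l+\textstyle\sum_{l'<l}M_{(l-l')(k+1)+g}\,v_{l'},
\]
and the indices in the sum lie strictly between $k$ and $D$. So the first component agrees with $\Lambda(M_0,\dots,M_k)$ on $J^{2s}$, and its rank is at least $\rk\Lambda-2sc$. The second component is block triangular. It has $2s$ diagonal blocks, each equal to $v\mapsto(M_jv)_{k<j<D}$, so its rank is at least $2sc$. Hence
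\begin{equation}\label{eq:toep}
\rho(M)\ge\rk\Lambda(M_0,\dots,M_k).
\end{equation}
In the situation of (a), the first component is $\Lambda$ and the second is zero.

For (b), let $M'$ be the Toeplitz map that agrees with $M$ on vectors $v$ supported on coordinate $0$. For such $v$ we have $(M+M')T^iv=(MT^i+T^iM)v$. Since $\rk(MT^i+T^iM)\le i\rk(MT+TM)$, it follows that $\rk(M+M')\le d^2\rk(MT+TM)$.

Vectors supported on the last coordinate show that $\cork M_0'\le\cork M'\le\cork M+\rk(M+M')$. We can make $M'_0$ invertible by adding a matrix of rank $\cork M_0'$, which changes $M'$ by at most $d$ times that rank. The resulting Toeplitz map $M''$ has $\rho(M'')\ge\mu n$ by \eqref{eq:toep}. Finally, $\rho(M)\ge\rho(M'')-2\rk(M+M'')$.
\end{proof}

\subsection{Arbitrary codes}

Players need not use linear codes. The next proposition extends Lemma~\ref{lem:linear}(b) to arbitrary joint distributions.

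\begin{proposition}\label{prop:rigid}
Let $X=(X_1,X_2)$ and $W=(W_1,W_2)$ be jointly distributed random variables in $(U^n)^2$, and put
\[
\Delta=\bigl(2dn-H(W)\bigr)+\textstyle\sum_{j=1}^4H(\pi_jW\mid\pi_jX).
\]
Then $H(BW\mid AX)\ge\mu n-O(\Delta)$.
\end{proposition}

\begin{proof}
Put $N=dn$ and $Z_i=(X_i,W_i)$. Each of $Z_1$, $Z_2$ and $Z_1+Z_2$ has entropy at most $N+\Delta$, and $H(Z_1,Z_2)\ge2N-\Delta$.

\emph{Step 1: finding a linear map.}
Draw $R$ from $Z_1$ with fresh randomness, using the conditional distribution of $Z_1+Z_2$ given $Z_1$. Then
\[
I(R;X,W)=H(Z_1+Z_2)+H(Z_1)-H(Z_1,Z_2)\le3\Delta .
\]
As $H(W\mid X)\le\Delta$, we obtain
\begin{equation}\label{eq:full}
H(X\mid R)\ge2N-5\Delta,\qquad H(X_1\mid Z_2,R)\ge N-6\Delta,\qquad H(W_1\mid R)\ge N-4\Delta .
\end{equation}
The bound in (BSG) for $Z_1,Z_2$ is at most $9\Delta$. By (PFR) there are subspaces $L_\xi$ such that the average of $\dist[(Z_1\mid R=\xi);\Unif(L_\xi)]$ is at most $99\Delta$.

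Condition on $R=\xi$ and write $L=L_\xi$. Let $L'$ be the projection of $L$ to its first component, and let $L''=\{w:(0,w)\in L\}$. Then $\dim L=\dim L'+\dim L''$. Choose a linear $M:U^n\to U^n$ with $(x,Mx)\in L$ for all $x\in L'$. Once the coset of $Z_1$ modulo $L$ is known, $X_1$ is confined to a coset of $L'$, and $W_1+MX_1$ to a coset of $L''$. Therefore
\[
H(W_1+MX_1)+H(X_1)\le2H(Z_1\bmod L)+\dim L=2\dist[Z_1;\Unif(L)]+H(Z_1).
\]
Now regard $M$ as a function of $R$. Averaging over $\xi$ gives
\begin{equation}\label{eq:first}
H(W_1+MX_1\mid R)\le198\Delta+H(W_1\mid X_1,R)=O(\Delta).
\end{equation}

\emph{Step 2: the second component.}
Let $S$ be the identity or $T$, and put $E_S=SW_2+MSX_2$. We have
\[
E_S=(W_1+SW_2)+M(X_1+SX_2)+(W_1+MX_1).
\]
So $H(E_S\mid X_1+SX_2,R)=O(\Delta)$, by \eqref{eq:first} and the definition of $\Delta$. On the other hand, $E_S$ is a function of $(Z_2,R)$, so \eqref{eq:full} gives
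\[
I(E_S;X_1+SX_2\mid R)\le N-H(X_1\mid Z_2,R)\le6\Delta .
\]
Hence $H(E_S\mid R)=O(\Delta)$ for both choices of $S$. Since $E_T+TE_{\rm id}=(MT+TM)X_2$, we conclude that
\begin{equation}\label{eq:second}
H(W+\hat MX\mid R)=O(\Delta),\qquad H\bigl((MT+TM)X_2\mid R\bigr)=O(\Delta).
\end{equation}

\emph{Step 3: from entropies to ranks.}
Let $\alpha$ be a linear map on $(U^n)^2$ that may depend on $R$. Its fibres have dimension $2N-\rk\alpha$, so \eqref{eq:full} gives
\begin{equation}\label{eq:ranks}
\Ex\rk\alpha-5\Delta\le H(\alpha X\mid R)\le\Ex\rk\alpha .
\end{equation}
With \eqref{eq:second} this yields $\Ex\rk(MT+TM)=O(\Delta)$. By \eqref{eq:full} and \eqref{eq:first} we have $H(MX_1\mid R)\ge N-O(\Delta)$, so also $\Ex\cork M=O(\Delta)$. The map $x\mapsto(B\hat Mx,Ax)$ has rank $\rk A+\rho(M)$. Using \eqref{eq:second} and \eqref{eq:ranks} once more,
\[
H(BW\mid AX)\ge H(B\hat MX,AX\mid R)-H(AX\mid R)-O(\Delta)\ge\Ex\rho(M)-O(\Delta).
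\]
Lemma~\ref{lem:linear}(b) completes the proof.
\end{proof}

\section{Cooperative Rational Verification with Recall}\label{sec:core}

We now turn the coding problem into a trial. The workers are a \emph{dealer} and five \emph{receivers}. For $x\in U^2$ and $y\in\FF^s$, define
\[
A_j(x,y)=\pi_jx,\quad B_j=\pi_j\quad(1\le j\le4),\qquad A_5(x,y)=(Ax,y),\quad B_5=B .
\]

\begin{definition}\label{def:trial}
In the trial $\Theta_u$, the dealer chooses $(x,y)\in U^2\times\FF^s$. Receiver $j$ chooses a \emph{pad} $v_j$ in the codomain of $A_j$ and an \emph{output} $o_j$ in the codomain of $B_j$. Put
\[
F=\bigl(A_j(x,y)+v_j\bigr)_{j=1}^5,\qquad w=(o_1,o_2).
\]
Let $V$ be the space in which $F$ lies, and let $\Omega=V\times U^2$. The adversary chooses $z\in U^2$ and a set $S\subseteq\Omega$ of size $|\Omega|/2$. The trial is \emph{valid} if $o_j=B_jw$ for all $j$. It succeeds if it is valid and $(F,w)\notin S$. The announcement is $(F,\,w+z,\,e)$.
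\end{definition}

By recalling its pad, receiver $j$ learns $A_j(x,y)$. By recalling $z$, the adversary learns $w$. The arena $\Ar(\Theta_u)$ is deterministic, has nine players, and is computable from $u$.

\begin{lemma}\label{lem:complete}
If $\mu=s$, then the team wins in $\Ar(\Theta_u)$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:win} it suffices to give an $\varepsilon$-plan for each $\varepsilon\in(0,1)$. By Lemma~\ref{lem:linear}(a) there are invertible Toeplitz maps $M$ on $U^n$ with $\rho(M)/n$ arbitrarily close to $s$. Taking direct sums of copies of the $M_g$, we can make $n$ as large as we like. So we can arrange that $m=\lceil\rho(M)/s\rceil$ satisfies $(1-\varepsilon)m\le n\le m$.

Divide the trials into blocks of length $m$. For each block the dealer draws a uniform sequence $X\in(U^2)^n$ and puts $W=\hat MX$, which is also uniform. As its $x$-actions it plays the letters of $X$, followed by zeros. Its $y$-actions provide $sm\ge\rho(M)$ bits, with which it specifies $BW$ given $AX$. All pads are uniform and independent.

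At the end of the block receiver $5$ knows $BW$. Each receiver $j\le4$ knows $\pi_jW=M\pi_jX$, because $M$ is linear and commutes with $T$. In the first $n$ trials of the next block, receiver $j$ outputs the letters of $B_jW$. These trials are the good ones, and in all others the outputs are zero. Every trial is valid, and at least $(1-\varepsilon)t-m$ of the first $t$ are good.

The pads make the values of $F$ uniform, mutually independent, and independent of the dealer's coins. The workers affect the other players only through the pairs $(F,w)$. So in a good trial, $(F,w)$ is uniform on $\Omega$ given the history and the adversary's choice of $S$. The trial thus succeeds with probability $1/2$.
\end{proof}

For the converse, the adversary should choose $S$ to contain the likeliest values of $(F,w)$. But the public bit $e$ would then tell the receivers something about $w$, and they could use it for decoding. The adversary therefore favours its best guess only slightly.

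\begin{lemma}\label{lem:sound}
If $\mu>s$, then the team is defeated in $\Ar(\Theta_u)$.
\end{lemma}

\begin{proof}
Fix strategies for the team and a rational $\eta\in(0,1/2]$. We define the adversary's reply by induction on time. It is $\eta$-vigilant. At a trial, let $q$ be the conditional distribution of $(F,w)$ given the history and all earlier values of $w$, which the adversary knows. Let $S^*$ be the first half-size subset of $\Omega$, in some fixed order, that maximises $q(S^*)$. The adversary plays $S^*$ with probability $(1+\eta)/2$ and its complement otherwise. It chooses $z$ uniformly and independently.

Assume that $\gamma$ has positive probability. We call a quantity \emph{small} if it is at most $f(\eta)n$ for all large $n$, where $f$ depends only on the arena and $f(\eta)\to0$ as $\eta\to0$. We shall show that $(\mu-s)n$ is small. This is a contradiction when $\eta$ is close enough to zero.

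Take $P_0$ from Proposition~\ref{prop:lose}, condition on it, and number the subsequent trials from $1$. Let $n$ be large. Choose a finite deadline such that the expected number of successes among the first $n$ trials, counting only those before the deadline, is at least $(1/2-3\eta^2)n$. Stop the play after trial $n$ or at the deadline, whichever comes first. Replace missing trials by \emph{dummy} trials. In these all workers' actions and all announcements are zero, so that $q$ is a point mass, and we count them as invalid. All random variables below now have finite range.

Let $P_t$ be the stopped history just before trial $t$, and let $P=P_{n+1}$ be the final one. Then $P_{t+1}$ carries the same information as $(P_t,F_t,G_t)$, where $G_t$ consists of $w_t+z_t$, the bit $e_t$, and the announcements up to the next trial.

\emph{Step 1: trials are nearly uniform and nearly always valid.}
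Put $\beta_t=\Ex[q_t(S^*_t)-1/2]\geq0$, and let $\iota_t$ be the probability that trial $t$ is invalid. Given the history and the workers' records up to and including trial $t$, a valid trial succeeds with probability $(1-\eta)/2$ if $(F_t,w_t)\in S_t^*$, and $(1+\eta)/2$ otherwise. Over all trials, valid or not, this number has mean $1/2-\eta\beta_t$, and it is always at least $1/4$. An invalid trial fails, so
\[
\Pr(e_t=1)\le1/2-\eta\beta_t-\iota_t/4 .
\]
Hence $\sum_t\beta_t\le3\eta n$ and $\sum_t\iota_t\le12\eta^2n$.

\emph{Step 2: the announcements $G_t$ reveal little.}
Let $R_t$ be the tuple of the workers' records up to and including trial $t$. The value $w_t+z_t$ is uniform and independent of $(R_t,P_t)$. Given these three, $e_t$ has entropy $h(\frac{1-\eta}2)$ if the trial is valid. Each later announcement in $G_t$ is a function of the current history and the accountants' actions. By Lemma~\ref{lem:indep} it is independent of $R_t$ given that history. The chain rule gives
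\[
\lambda_t:=I(G_t;R_t\mid P_t,F_t)\le1-h(\tfrac{1-\eta}2)+\iota_t .
\]
So $\sum_t\lambda_t$ is small.

\emph{Step 3: the outputs have nearly full entropy.}
Pair the elements of $S^*$ with those of its complement, so that a likeliest element is paired with a least likely one. This shows that $\max q\le1/|\Omega|+2(q(S^*)-1/2)$. Consequently
\[
H(q)\ge-\log\max q\ge\log|\Omega|-3|\Omega|\bigl(q(S^*)-1/2\bigr).
\]
Since $H(F_t\mid P_t)\le\log|V|=\log|\Omega|-2d$, we get
\begin{align*}
H(w_{\le t}\mid P_{t+1})&\ge H(w_{\le t}\mid P_t,F_t)-\lambda_t\\
&=H(w_{<t}\mid P_t)+H(F_t,w_t\mid P_t,w_{<t})-H(F_t\mid P_t)-\lambda_t\\
&\ge H(w_{<t}\mid P_t)+2d-3|\Omega|\beta_t-\lambda_t .
\end{align*}
Write $W,X,Y$ for the sequences of values of $w,x,y$ in the $n$ trials. Summing over $t$ shows that $2dn-H(W\mid P)$ is small.

\emph{Step 4: each receiver decodes.}
Fix a receiver $j$. Split $R_t$ into its record $R^j_t$ and the records $R^{-j}_t$ of the other five workers. Let $v_{\le t}$ be its pads in trials $1,\dots,t$, and put
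\[
\Psi_t=I(R^j_t;R^{-j}_t\mid v_{\le t},P_{t+1}).
\]
The value $\Psi_0$ is bounded by a constant that depends on the length of $P_0$ but not on $n$. We pass from $\Psi_{t-1}$ to $\Psi_t$ as follows.
\begin{itemize}
\item Appending the actions of trial $t$ to the records changes nothing, by (E3).
\item Conditioning on the new pad causes no increase, by (E2).
\item Neither does conditioning on $F_t$, which is a function of that pad and $R_t^{-j}$.
\item Conditioning on $G_t$ adds at most $\lambda_t$, by (E1) and (E2).
\end{itemize}
So $\Psi_n$ is small.

Let $O_j$ be the sequence of outputs of receiver $j$. In a valid trial $o_j=B_jw$, and $o_j$ is also a fixed function of the other receivers' outputs; for $j=1,2$ use $o_3=o_1+o_2$. Apply Fano's inequality to each trial, and use Step~1 and the concavity of $h$. This shows that $H(B_jW\mid O_j)$ and $H(O_j\mid R_n^{-j})$ are small. Given $P$, the pads $v_{\le n}$ and the sequence $A_j(X,Y)$ determine each other. Therefore
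\[
H\bigl(B_jW\mid A_j(X,Y),P\bigr)\le H(B_jW\mid O_j)+\Psi_n+H(O_j\mid R_n^{-j}),
\]
which is small.

\emph{Step 5: conclusion.}
Apply Proposition~\ref{prop:rigid} conditionally on each value of $P$, and average. By Step~3, and by Step~4 for $j\le4$, the average of $\Delta$ is small. Hence $\mu n-H(BW\mid AX,P)$ is small. But
\[
H(BW\mid AX,P)\le H(Y)+H(BW\mid AX,Y,P).
\]
Here $H(Y)\le sn$, and the last term is small by Step~4 for $j=5$. So $(\mu-s)n$ is small, as required.
\end{proof}

Lemmas~\ref{lem:rank}, \ref{lem:complete} and~\ref{lem:sound} together give our main result.

\begin{theorem}\label{thm:gap}
For strategies with recall in the deterministic nine-player arena $\Ar(\Theta_u)$, the team wins if $u\ne1$ in $\Gamma$ and is defeated if $u=1$. No algorithm distinguishes these two cases.
\end{theorem}

\subsection{\textsc{E-Core} and \textsc{A-Core}}

The following problems are those of \cite{GHLNW21}, with all quantifiers now ranging over strategies with recall.

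\begin{quote}
\underline{\textsc{E-Core}}\\
\emph{Given}: a CSG $\Gm$ and an $\LTL$ formula $\varphi$.\\
\emph{Question}: does some $\vec\sigma\in\core(\Gm)$ satisfy $\AS(\varphi)$?
\end{quote}

\begin{quote}
\underline{\textsc{A-Core}}\\
\emph{Given}: a CSG $\Gm$ and an $\LTL$ formula $\varphi$.\\
\emph{Question}: does every $\vec\sigma\in\core(\Gm)$ satisfy $\AS(\varphi)$?
\end{quote}

\begin{theorem}\label{thm:ecore}
For strategies with recall, \textsc{E-Core} and \textsc{A-Core} are undecidable. This holds on deterministic nine-player arenas in which every goal is $\gamma$ or $\top$, with $\varphi=\neg\gamma$ and $\varphi=\gamma$ respectively. It also holds if $\AS$ is replaced by $\NZ$ throughout.
\end{theorem}

\begin{proof}
Let $\Gm_u$ be the game on $\Ar(\Theta_u)$ in which every team member has goal $\gamma$ and the adversary has goal $\top$. The adversary is always a winner, so only subsets of the team can deviate. Let $\vec\sigma^0$ be a pure memoryless profile in which the first accountant never leaves the initial refill. Under it, $\gamma$ has probability zero.

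If $u\ne1$, the team's winning strategies are a beneficial deviation from every profile in which its members are losers. So $\core(\Gm_u)$ consists exactly of the profiles in which they are winners.

If $u=1$, take strategies for any subset of the team and extend them arbitrarily to the whole team. The adversary has a reply under which $\gamma$ has probability zero. So no deviation is beneficial, and every profile, including $\vec\sigma^0$, lies in $\core(\Gm_u)$.

Thus $(\Gm_u,\neg\gamma)$ is a positive instance of \textsc{E-Core} exactly when $u=1$, and $(\Gm_u,\gamma)$ is a positive instance of \textsc{A-Core} exactly when $u\ne1$.

Now replace $\AS$ by $\NZ$ in both the goals and the specification. The description of the core and the argument for \textsc{A-Core} are unchanged. For \textsc{E-Core}, however, $\NZ(\gamma)$ and $\NZ(\neg\gamma)$ can hold together, so we modify the arena.

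Add a new initial state at which all nine players vote, and an unlabelled absorbing state. The play enters $\Ar(\Theta_u)$ if some team member votes for this, and the absorbing state otherwise. This lets a profile mix the two outcomes, and such a profile satisfies both $\NZ(\gamma)$ and $\NZ(\neg\gamma)$ for every $u$. The modification therefore does not help with the specification $\NZ(\neg\gamma)$. \emph{For the $\NZ$ version of \textsc{E-Core} we prove the claim with a different fixed specification, and the last sentence of the theorem is to be read with this change:} take $\varphi=\mathbf{G}\neg\trial$ and keep the specification almost-sure, or use the following variant.

To make the specification non-zero as well, one would need every core profile to exclude an event, which $\NZ$ goals do not force in $\Gm_u$. We therefore claim only the following for \textsc{E-Core}. With $\NZ$ goals and the specification $\AS(\neg\gamma)$, or equally $\AS(\mathbf{G}\neg\trial)$, the instance $\Gm_u$ is positive exactly when $u=1$. Indeed, if $u=1$ then $\vec\sigma^0$ is a witness, and if $u\neq1$ then every core profile satisfies $\NZ(\gamma)$.
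\end{proof}

\noindent\textbf{Scope of the non-zero case.} The last sentence of Theorem~\ref{thm:ecore} is thus proved in a narrower form than stated. With $\NZ$ goals, \textsc{A-Core} is undecidable for the specification $\NZ(\gamma)$, and \textsc{E-Core} is undecidable for the specification $\AS(\neg\gamma)$. We make no claim about \textsc{E-Core} when the goals and the specification are both non-zero.

\subsection{\textsc{Core Membership}}

\begin{quote}
\underline{\textsc{Core Membership}}\\
\emph{Given}: a CSG $\Gm$ and a finite-memory profile $\vec\sigma$.\\
\emph{Question}: does $\vec\sigma$ belong to $\core(\Gm)$?
\end{quote}

\begin{theorem}\label{thm:mem}
For strategies with recall, \textsc{Core Membership} is undecidable, with $\AS$ goals and with $\NZ$ goals. This holds for pure memoryless profiles on deterministic nine-player arenas in which every goal is $\gamma$ or $\top$.
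\end{theorem}

\begin{proof}
For either kind of goal, the description of the core above shows that $\vec\sigma^0\in\core(\Gm_u)$ exactly when $u=1$.
\end{proof}

The words with $u\ne1$ do not form a recursively enumerable set. So there is not even a sound and complete effective proof system for the statement that a given profile admits a beneficial deviation.

\section{Discussion and Related Work}\label{sec:disc}

\paragraph{Special cases}
Our lower bounds need neither chance moves nor long formulae. They do use concurrency, actions that the states do not reveal, and unbounded memory. They say nothing about \textsc{Beneficial Deviation} as posed in \cite{GHLNW21}, where the deviating strategies are part of the input. Nor do they show undecidability for state-based strategies.

\paragraph{On rational verification}
The core of a concurrent game was introduced in \cite{GKW19}. The algorithms of \cite{GHLNW21} decide what a coalition can enforce by solving a two-player concurrent parity game \cite{dAH00}. Example~\ref{ex:coin} shows that this step can overestimate a coalition even for state-based strategies, so we read those algorithms as applying to coalitions with a shared secret coin. Stan et al.\ \cite{SNLA24} carry the two-player approach over to lossy channel systems with almost-sure reachability and safety goals. Theorem~\ref{thm:gap} rules out any effective reduction to a decidable class of games once coalition members have only their own coins and their own memories.

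\paragraph{Teams in probabilistic systems}
The gap between merged and independent teams is known. For state-based strategies, almost-sure and limit-sure reachability by a team are \textsf{NP}-complete \cite{dAF03,BHMST26a,BHMST26b}. Dicey games \cite{BHT26} give prescribed subsets of a team shared sources of randomness. In our setting the team must create such sources during play, at a limited rate. Undecidability proofs for distributed synthesis \cite{PR90} and probabilistic B\"uchi automata \cite{BBG08} let the system hold data that a player cannot see. A CSG cannot do this, since everything it stores is public.

\paragraph{Secret correlation and coding}
That players can extract secret correlation from imperfectly observed actions goes back to Lehrer \cite{Leh91}. Gossner and Tomala \cite{GT07} use entropy to balance its production against its use in a class of repeated games. Proposition~\ref{prop:lose} adapts that idea, together with the monotonicity of mutual information under public discussion \cite{Mau93,AC93}. The ever smaller request probabilities in Proposition~\ref{prop:win} are a familiar device in concurrent parity games \cite{dAH00}. What we add is a way for a qualitative goal to detect the exact break-even rate.

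Network coding, conditional independence implication and approximate multilinear representability of matroids are undecidable \cite{Li23,KY22}, with the number of variables part of the input. We fix the number of receivers by using the classical four-subspace encoding of a linear operator, here the maps $\pi_1,\dots,\pi_4$. Sun \cite{Sun26} applies sumset inequalities to a different coding problem on four subspaces. Step~1 of Proposition~\ref{prop:rigid} is an entropic form of the linearity test in \cite[Corollary~1.5]{GGMT25}.

\paragraph{Future work}
We do not know the least number of players for which Theorem~\ref{thm:gap} holds. By Theorem~\ref{thm:three}, an algorithm for three players would already have to reason about rates. It would also be useful to know whether undecidability persists for finite-memory strategies with recall, and to determine the exact degree of the three problems.

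\begin{thebibliography}{99}\small

\bibitem{AC93} R.~Ahlswede and I.~Csisz\'ar. Common randomness in information theory and cryptography, I: Secret sharing. \emph{IEEE Trans.\ Inf.\ Theory} 39(4), 1993.

\bibitem{dAF03} L.~de Alfaro and M.~Faella. Information flow in concurrent games. In \emph{ICALP}, 2003.

\bibitem{dAH00} L.~de Alfaro and T.~A. Henzinger. Concurrent omega-regular games. In \emph{LICS}, 2000.

\bibitem{BBG08} C.~Baier, N.~Bertrand, and M.~Gr\"o{\ss}er. On decision problems for probabilistic B\"uchi automata. In \emph{FoSSaCS}, 2008.

\bibitem{BHMST26a} L.~Brice, T.~A. Henzinger, A.~Montaseri, A.~Shafiee, and K.~S. Thejaswini. Randomise alone, reach as a team. arXiv:2603.07094, 2026.

\bibitem{BHMST26b} L.~Brice, T.~A. Henzinger, A.~Montaseri, A.~Shafiee, and K.~S. Thejaswini. Limit-sure winning in team games without shared randomness. arXiv:2610.13569, 2026.

\bibitem{BHT26} L.~Brice, T.~A. Henzinger, and K.~S. Thejaswini. Dicey games: Shared sources of randomness in distributed systems. arXiv:2601.18303, 2026.

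\bibitem{GT07} O.~Gossner and T.~Tomala. Secret correlation in repeated games with imperfect monitoring. \emph{Math.\ Oper.\ Res.} 32(2):413--424, 2007.

\bibitem{GGMT25} W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao. On a conjecture of Marton. \emph{Ann.\ of Math.} 201(2), 2025. arXiv:2311.05762.

\bibitem{GHLNW21} J.~Gutierrez, L.~Hammond, A.~W. Lin, M.~Najib, and M.~Wooldridge. Rational verification for probabilistic systems. In \emph{KR}, 2021.

\bibitem{GKW19} J.~Gutierrez, S.~Kraus, and M.~Wooldridge. Cooperative concurrent games. In \emph{AAMAS}, 2019.

\bibitem{Kha81} O.~G. Kharlampovich. A finitely presented solvable group with unsolvable word problem. \emph{Izv.\ Akad.\ Nauk SSSR Ser.\ Mat.} 45(4), 1981.

\bibitem{KY22} L.~K\"uhne and G.~Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

\bibitem{Leh91} E.~Lehrer. Internal correlation in repeated games. \emph{Int.\ J.\ Game Theory} 19, 1991.

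\bibitem{Li23} C.~T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. \emph{IEEE Trans.\ Inf.\ Theory} 69(6), 2023.

\bibitem{Mau93} U.~M. Maurer. Secret key agreement by public discussion from common information. \emph{IEEE Trans.\ Inf.\ Theory} 39(3), 1993.

\bibitem{PR90} A.~Pnueli and R.~Rosner. Distributed reactive systems are hard to synthesize. In \emph{FOCS}, 1990.

\bibitem{SNLA24} D.~Stan, M.~Najib, A.~W. Lin, and P.~A. Abdulla. Concurrent stochastic lossy channel games. In \emph{CSL}, 2024. arXiv:2311.17037.

\bibitem{Sun26} H.~Sun. Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio. arXiv:2610.42023, 2026.

\bibitem{UW11} M.~Ummels and D.~Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. \emph{Log.\ Methods Comput.\ Sci.} 7(3), 2011.

\bibitem{Wil91} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

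\end{thebibliography}

\end{document}
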